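# THE SIZE OF AN ADAPTIVE MODEL FOR SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In elliptical families, the scatter matrix normalized to have determinant one is fully adaptive: its information bound does not change when location, scale, and radial density are left unspecified (Paindaveine 2008). We ask how much more of the density can be left unspecified. We consider centrally symmetric densities with finite Fisher information in dimension $k\ge3$, and measure a model by its dimension within polynomial sieves for the square root of the density. A fully adaptive model occupies asymptotically at most one half of the dimensions. This fraction is attained by root densities that equal their own Fourier transform and satisfy finitely many further constraints. When radius and direction are independent, the optimal fraction of the angular dimensions is again one half, whereas invariance under a group of orthogonal matrices gives at most $1/k$. The model attaining this second bound contains the elliptical one and is built from spherical harmonics of degree divisible by four. In it, over angular Hölder classes of order $\beta\ge1$, the parametric bound can be reached locally uniformly if $\beta>(k-1)/4$, but not at all points if $\beta<(k-1)/4$.

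*Key words and phrases:* Adaptivity; Elliptical densities; Local asymptotic normality; Semiparametric efficiency; Shape matrix; Spherical harmonics

## 1 Introduction.

A semiparametric model is adaptive for a parameter when the information bound for that parameter is the same whether or not the nuisance is known. Stein (1956) expressed this as an orthogonality condition on scores, and the standard examples obtain the orthogonality from a symmetry. We study the condition in the affine models

$$X=\theta+\sigma AZ,\qquad \theta\in\mathbb R^k,\quad \sigma>0,\quad |\det A|=1, \tag{1}$$

where $Z$ has an even density $q^2$ and $q$ ranges over a class $\mathcal Q$. The parameter of interest is the *shape matrix* $V:=AA'$.

For spherical $Z$, the following is known.

- (i) Once the scale is unspecified, not knowing the radial density has no further cost (Bickel (1982), Hallin and Paindaveine (2006a)).
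- (ii) Among differentiable homogeneous normalizations of the scatter matrix, $\det V=1$ is the only one under which not knowing the scale has no cost either. Paindaveine (2008), who proved this, calls the resulting property *full adaptivity*; see also Hallin and Paindaveine (2006b).
- (iii) These conclusions can be obtained by direct projection, and have counterparts in structured and complex elliptical models (Fortunati et al. (2025)).

In all of these results, the infinite-dimensional nuisance is a function of one real variable. One can enlarge it by asking only for invariance under an irreducible finite group of orthogonal matrices, in the manner of the group models of Bickel et al. (1993). We know of no earlier bound on the size of a fully adaptive model for shape, and of no earlier example that goes beyond such symmetries.

We provide both, for $k\geq3$ and finite Fisher information. Size is measured by dimension within polynomial sieves for $q$, and the fractions below are limits as the degree grows.

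- (a) A fully adaptive class occupies at most one half of the dimensions of the even densities. A class containing the spherical densities attains one half.
- (b) If the radius and direction of $Z$ are independent and the radial density is unspecified, the optimal fraction of the angular dimensions is also one half. Classes that are smooth at the uniform distribution, in particular those defined by invariance under a fixed group of orthogonal matrices, reach at most $1/k$.
- (c) In the model attaining (b), with angular Hölder smoothness $\beta\ge1$, a locally uniformly adaptive estimator exists if $\beta>(k-1)/4$. If $\beta<(k-1)/4$, none exists at certain polynomial angular densities arbitrarily close to the uniform.

Several of our tools have precedents. Integrability obstructions to parameter orthogonality are discussed by Cox and Reid (1987); ours leads to the elementary dimension bound for isotropic subspaces of a skew-symmetric form. Our orthogonality relations resemble the conditions of Knill and Laflamme (1997) for quantum codes. The spacing of Hermite degrees (Grimsmo et al. 2020) and the packing argument behind the fraction $1/k$ also have analogues in that subject. The threshold "dimension over four" is familiar for integral functionals of a density (Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996)), and Ritov and Bickel (1990) showed that information bounds need not be attainable.

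Section 2 sets up the models and their local asymptotic normality (LAN). Section 3 states the results and comments on them, and Section 4 contains the proofs.

## 2 Models, scores, and local asymptotic normality.

Throughout, $k\ge3$ and $d:=k-1$. Let $\mathcal B$ be the space of symmetric $k\times k$ matrices with trace zero, equipped with the Frobenius inner product. Its dimension is $K:=k(k+1)/2-1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, either on $\mathbb R^k$ or on the unit sphere $\mathbb S$ with its uniform probability measure. Let $\mathbb W$ be the Hilbert space of even real $q\in L^2(\mathbb R^k)$ whose weak gradient satisfies $(1+|z|)|\nabla q|\in L^2$.

ASSUMPTION (A1). *The function $q$ belongs to $\mathbb W$, is almost everywhere positive, and has $\|q\|=1$.*

We call such a function a *generator*. The root density of $\theta+MZ$ is

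$$\pi(\theta,M)q:=|\det M|^{-1/2}q(M^{-1}(\cdot-\theta)).$$

Its $L^2$-derivative at $(0,I)$ in the direction $(\tau,C)$ is $-\tau'\nabla q-\xi_Cq$, where

$$\xi_Cq(z):=(Cz)'\nabla q(z)+\tfrac12(\operatorname{tr}C)\,q(z).$$

The operator $\xi_C:\mathbb W\to L^2$ is bounded and skew-symmetric.

The parametric benchmark at a distribution of the form (1) is the family $\theta+\sigma Ae^BZ$, in which only $B\in\mathcal B$ is unknown. Its score is $s_B:=-2\xi_Bq/q$. Its central sequence $\Delta^n_q\in\mathcal B$ and information operator $\Gamma_q$ are given by

$$\operatorname{tr}(B\Delta^n_q(Z))=n^{-1/2}\sum_{i=1}^ns_B(Z_i),\qquad \operatorname{tr}(B\,\Gamma_q\tilde B)=4\langle\xi_Bq,\xi_{\tilde B}q\rangle .$$

If $M$ is symmetric positive definite and $MZ$ has the law of $Z$, projecting on the eigenvectors of $M$ shows that $M=I$. Hence $\xi_B$ is injective for $B\ne0$, and $\Gamma_q$ is invertible.

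A *tangent vector* to a class at $q$ is an $L^2$-limit $\dot q$ of $(q_t-q)/t$ as $t\downarrow0$, with $q_t$ in the class. We call $\mathcal Q$ *fully adaptive* if

$$\langle\xi_Bq,\xi_Iq\rangle=0\quad\text{and}\quad\langle\xi_Bq,\dot q\rangle=0 \tag{2}$$

for all $q\in\mathcal Q$, all $B\in\mathcal B$, and all tangent vectors $\dot q$ at $q$. Location scores are odd, hence orthogonal to $s_B$. Thus (2) is Stein's condition: the efficient information remains $\Gamma_q$ when $\theta$, $\sigma$, and $q$ are unspecified. If $\mathcal Q$ is closed under orthogonal transformations, (2) also gives orthogonality to the rotation scores.

Some of our results concern the following product structure.

ASSUMPTION (A2). *We have $Z=RU$, with $R>0$ and $U\in\mathbb S$ independent. The radius has median one and density proportional to $r^{k-1}f_1(r)$, where $f_1$ is positive and locally absolutely continuous and $\mathrm E[(1+R^2)(\dot f_1/f_1)^2(R)]<\infty$. The direction has density $b^2$, where $b\in C^1(\mathbb S)$ is even and positive.*

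We call $b$ an *angular generator*. Hardy's inequality, applied to $f_1^{1/2}(|z|)$, gives $\mathrm E[R^{-2}]<\infty$. Consequently (A2) implies (A1), and for fixed $f_1$ the map $b\mapsto q$ is continuous from $C^1$ to $\mathbb W$. For a class $\mathcal A$ of angular generators, let $\mathcal Q(\mathcal A)$ consist of all generators satisfying (A2) with $b\in\mathcal A$ and $f_1$ arbitrary. The class $\mathcal Q_0:=\mathcal Q(\{1\})$ yields the elliptical model of Paindaveine (2008).

We need LAN along sequences of generators. This version is routine.

**Theorem 2.1** *Let generators $q_n$ converge in $\mathbb W$ to a generator $q$, and let $Z_1,\dots,Z_n$ be i.i.d. with density $q_n^2$. For a bounded sequence $(\tau_n,C_n)$, put*

$$\tilde Z_i:=\tau_n/\sqrt n+e^{C_n/\sqrt n}Z_i,\qquad s_n:=-2(\tau_n'\nabla q_n+\xi_{C_n}q_n)/q_n .$$

*(i) The log-likelihood ratio of the law of $(\tilde Z_i)$ to that of $(Z_i)$ is $n^{-1/2}\sum_is_n(Z_i)-\frac12\mathrm E s_n^2+o_P(1)$, and the sum satisfies the Lindeberg condition. In particular, the two laws are mutually contiguous.*

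*(ii) If the $q_n$ belong to a fully adaptive class closed under orthogonal transformations, then*

$$\Delta^n_{q_n}(\tilde Z)=\Delta^n_{q_n}(Z)+\Gamma_qB_n+o_P(1),$$

*where $B_n$ is the orthogonal projection of $C_n$ on $\mathcal B$.*

## 3 The size of an adaptive model for shape.

We first define the two examples. Let $\mathcal Y_\ell$ be the space of spherical harmonics of degree $\ell$, and let $\mathcal H$ be the closed span of $\mathcal Y_0,\mathcal Y_4,\mathcal Y_8,\dots$. With $\Phi(b):=\int_{\mathbb S}uu'b^2(u)\,du$, put

$$\mathcal A_*:=\{\text{angular generators }b\in\mathcal H:\ \Phi(b)=I/k\},\qquad \mathcal Q_1:=\mathcal Q(\mathcal A_*).$$

Next, normalize the Fourier transform as

$$\mathfrak Fq(y):=(4\pi)^{-k/2}\int e^{-iy'z/2}q(z)\,dz,$$

so that it fixes the standard normal generator $\gamma(z):=(2\pi)^{-k/4}e^{-|z|^2/4}$. Put

$$\mathcal Q_2:=\mathcal Q_0\cup\{\text{generators }q:\ \mathfrak Fq=q,\ \ \langle\xi_Bq,\xi_Iq\rangle=0\text{ for all }B\in\mathcal B\}.$$

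Both $\mathcal Q_1$ and $\mathcal Q_2$ contain $\mathcal Q_0$ and are closed under orthogonal transformations.

**Theorem 3.1** *The classes $\mathcal Q_1$ and $\mathcal Q_2$ are fully adaptive. In model (1) with either class, the law of $X$ determines $V$.*

Since both models contain the elliptical one, Theorem 3.1 of Paindaveine (2008) shows that the determinant cannot be replaced in them by any other normalization covered by that theorem.

To measure size, fix $m\ge1$. Let $\mathcal P_m$ be the space of restrictions to $\mathbb S$ of the even polynomials of degree at most $4m$. Let $\mathcal G_m$ be the space of functions $P\gamma$ on $\mathbb R^k$, with $P$ such a polynomial; this is the even part of the Hermite sieve used by Gallant and Nychka (1987). Each sieve has dense union in the corresponding space of even $L^2$ functions.

For a class $\mathcal C$ and a finite-dimensional space $E$, let $\dim(\mathcal C;E)$ be the largest dimension of a $C^1$ submanifold of $E$ contained in $\mathcal C$. Put

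$$N_m:=\sum_{j=0}^m\dim\mathcal Y_{4j},\qquad M_m:=\sum_{j=0}^m\binom{4j+k-1}{k-1}.$$

Summing over all even degrees instead gives $\dim\mathcal P_m$ and $\dim\mathcal G_m$. The summands are polynomial in the degree, so

$$N_m/\dim\mathcal P_m\to\tfrac12,\qquad M_m/\dim\mathcal G_m\to\tfrac12\qquad(m\to\infty).$$

**Theorem 3.2** *Let $m\ge1$.*

*(i) Every fully adaptive class $\mathcal Q$ of generators satisfies $\dim(\mathcal Q;\mathcal G_m)\le M_m-1$, and $\dim(\mathcal Q_2;\mathcal G_m)\ge M_m-1-K$.*

*(ii) Every class $\mathcal A$ of angular generators for which $\mathcal Q(\mathcal A)$ is fully adaptive satisfies $\dim(\mathcal A;\mathcal P_m)\le N_m-1$, and $\dim(\mathcal A_*;\mathcal P_m)\ge N_m-1-K$.*

In each setting, a single model is therefore within $K$ dimensions of the optimum at all degrees simultaneously. The mechanism behind the upper bounds does not involve a sieve. The tangent space of a smooth fully adaptive family is orthogonal to its own image under the injective operator $\xi_B$ (Lemma 4.3), so each direction left free excludes another.

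The next result shows that invariance under a fixed group cannot attain the bound in (ii).

**Theorem 3.3** *Let $\mathcal Q(\mathcal A)$ be fully adaptive, and let $\mathcal M\subset\mathcal A$ be a $C^1$ submanifold of $\mathcal P_m$ containing the constant function $1$. Then*

$$\dim\mathcal M\le\frac1k\binom{4m+k}{k-1}=\frac{4m+k}{k(4m+1)}\dim\mathcal P_m .$$

The angular generators in $\mathcal P_m$ that are invariant under a given group of orthogonal matrices form a manifold through $1$, so the theorem applies to them whenever they define a fully adaptive class. The class $\mathcal A_*$ escapes the bound because it is singular at $1$. For example, when $k=3$ and the degree is $20$, the angular generators have $230$ free parameters. A fully adaptive class retains at most $125$ of them, and $\mathcal A_*$ retains at least $120$. A fully adaptive manifold through the uniform retains at most $84$.

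We turn to estimation in $\mathcal Q_1$. Since this class is closed under orthogonal transformations, we may take $A=V^{1/2}$ and index the model by $(\theta,\sigma,V,f_1,b)$. Let $C^\beta$ be the Hölder space on $\mathbb S$. An estimator $\hat V_n$, positive definite with determinant one, is *$\beta$-adaptive* at $(\theta,\sigma,V,f_1,b)$ if

$$\frac{\sqrt n}2\log\big(V_n^{-1/2}\hat V_nV_n^{-1/2}\big)\ \Longrightarrow\ \mathcal N(0,\Gamma_q^{-1}) \tag{3}$$

under every sequence $(\theta_n,\sigma_n,V_n,f_1,b_n)$ such that

- $(\theta_n,\sigma_n,V_n)=(\theta,\sigma,V)+O(n^{-1/2})$, and
- $b_n\in\mathcal A_*$ is bounded in $C^\beta$ and converges to $b$ in $C^1$.

The limit in (3) is optimal for regular estimators in the parametric benchmark.

Call $b\in\mathcal A_*\cap\mathcal P_m$ *nondegenerate* if the differential at $b$ of $\Phi$, restricted to $\mathcal H\cap\mathcal P_m$, maps onto the symmetric matrices. Lemma 4.4 gives such points arbitrarily close to $1$.

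**Theorem 3.4** *Let $\beta\ge1$.*

*(i) If $\beta>(k-1)/4$, there is an estimator, depending only on $k$ and $\beta$, that is $\beta$-adaptive at every point of the model with $b\in\mathcal A_*\cap C^\beta$.*

*(ii) If $\beta<(k-1)/4$, no estimator is $\beta$-adaptive at a point whose angular generator is a nondegenerate polynomial.*

Thus the $C^1$ condition in (A2) suffices for $k=3,4$, and does not suffice for $k\ge6$. The radial density needs no regularity beyond (A2).

We do not settle the boundary case $\beta=(k-1)/4$ or the additive gap $K$ in Theorem 3.2. For $\mathcal Q_2$, we establish equality of the information bounds but do not construct an estimator.

## 4 Proofs.

We take the theorems in order, introducing lemmas where they are needed.

PROOF OF THEOREM 2.1. The map $\pi$ is a strongly continuous unitary representation of the affine group, and its infinitesimal generators are bounded from $\mathbb W$ to $L^2$. Hence, along any subsequence on which $(\tau_n,C_n)$ converges, the functions

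$$\sqrt n\,\{\pi(\tau_n/\sqrt n,e^{C_n/\sqrt n})q_n-q_n\}\quad\text{and}\quad s_nq_n/2$$

have the same $L^2$-limit. Since $q_n\to q>0$, it follows that $\int s_n^2q_n^2\,1\{|s_n|>\varepsilon\sqrt n\}\to0$. These are the conditions for Le Cam's expansion of the log-likelihood, as in the proof of Theorem 7.2 of van der Vaart (1998). This gives (i).

For an affine map $\alpha$, put $\Lambda(\alpha;Z):=2\sum_i\log(\pi(\alpha)q_n/q_n)(Z_i)$. Write $\tilde Z_i=\alpha_n(Z_i)$ and $\eta_n(z):=e^{B/\sqrt n}z$. Then

$$\Lambda(\eta_n;\tilde Z)=\Lambda(\alpha_n^{-1}\eta_n;Z)-\Lambda(\alpha_n^{-1};Z).$$

Expand the three terms by (i), using contiguity on the left. This gives

$$\operatorname{tr}\big(B\{\Delta^n_{q_n}(\tilde Z)-\Delta^n_{q_n}(Z)\}\big)=\mathrm E[s_Bs_n]+o_P(1).$$

Since $s_B$ is orthogonal to the location, scale, and rotation scores, $\mathrm E[s_Bs_n]=\operatorname{tr}(B\,\Gamma_{q_n}B_n)$. Finally, $\Gamma_{q_n}\to\Gamma_q$. $\square$

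For functions on $\mathbb S$, let $\nabla$ and $\nabla^2$ denote the spherical gradient and Laplacian. For $B\in\mathcal B$, put

$$\mu_B(u):=u'Bu,\qquad L_Bb:=\tfrac12\nabla\mu_B\cdot\nabla b-\tfrac k2\mu_Bb .$$

As $\mu_B\in\mathcal Y_2$, we have $\nabla^2\mu_B=-2k\mu_B$. For smooth $b$ this gives

$$4L_Bb=\nabla^2(\mu_Bb)-\mu_B\nabla^2b. \tag{4}$$

In particular, $L_B$ is skew-symmetric.

**Lemma 4.1** *The class $\mathcal Q(\mathcal A)$ is fully adaptive iff*

$$\langle\mu_Bb,b\rangle=0\quad\text{and}\quad\langle L_Bb,\dot b\rangle=0 \tag{5}$$

*for all $b\in\mathcal A$, all $B\in\mathcal B$, and all tangent vectors $\dot b$ to $\mathcal A$ at $b$.*

PROOF OF LEMMA 4.1. Let $g$ be the density of $T:=\log R$, and put $a:=g^{1/2}$ and $\psi:=-\dot g/g$. Then $\mathrm E\psi(T)=0$ and $0<\mathrm E\psi^2(T)<\infty$. Log-polar coordinates identify $L^2(\mathbb R^k)$ isometrically with $L^2(\mathbb R)\otimes L^2(\mathbb S)$. Under this identification,

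$$q=a\otimes b,\qquad \xi_Iq=-\tfrac12\psi a\otimes b,\qquad \xi_Bq=-\tfrac12\psi a\otimes\mu_Bb+a\otimes L_Bb. \tag{6}$$

Thus $4\langle\xi_Bq,\xi_Iq\rangle=\mathrm E[\psi^2]\langle\mu_Bb,b\rangle$, and the first conditions in (2) and (5) are equivalent.

Let $a_t\otimes b_t$ be a differentiable path. Hellinger distance decreases under marginalization, so $\|a_t-a\|$ and $\|b_t-b\|$ are $O(t)$. Hence $\langle a_t,a\rangle$ and $\langle b_t,b\rangle$ are $1+O(t^2)$. Taking partial inner products with $a$ and $b$ shows that both factors are differentiable, so that $\dot q=\dot a\otimes b+a\otimes\dot b$. Under the first condition in (5), formula (6) gives $\langle\xi_Bq,\dot q\rangle=\langle L_Bb,\dot b\rangle$. Every $\dot b$ occurs, by keeping $a$ fixed. $\square$

For later use, (6) also gives

$$s_B(Z)=\psi(T)\mu_B(U)+a_B(U),\qquad a_B:=-2L_Bb/b. \tag{7}$$

**Lemma 4.2** *For $B\in\mathcal B$, we have $L_B\mathcal Y_\ell\subset\mathcal Y_{\ell-2}\oplus\mathcal Y_{\ell+2}$. Consequently, $L_Bb\perp\mathcal H$ for all $b\in\mathcal H\cap C^1$. If $B\ne0$, then $L_B$ is injective on polynomials.*

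PROOF OF LEMMA 4.2. By degree, parity, and self-adjointness, multiplication by $\mu_B$ maps $\mathcal Y_\ell$ into $\mathcal Y_{\ell-2}\oplus\mathcal Y_\ell\oplus\mathcal Y_{\ell+2}$. Let $\lambda_\ell:=\ell(\ell+k-2)$ and $Y\in\mathcal Y_\ell$. By (4), the $\mathcal Y_j$-component of $L_BY$ is $(\lambda_\ell-\lambda_j)/4$ times that of $\mu_BY$. It vanishes for $j=\ell$, which proves the first claim. The second follows from $\langle L_Bb,Y\rangle=-\langle b,L_BY\rangle$.

For the last claim, it suffices to consider the top harmonic component $Y\neq0$ of a polynomial. Regard $Y$ as a homogeneous harmonic polynomial of degree $\ell$. The $\mathcal Y_{\ell+2}$-component of $\mu_BY$ vanishes only if $|x|^2$ divides $(x'Bx)Y(x)$. This is impossible, since $|x|^2$ is irreducible and divides no nonzero harmonic polynomial. $\square$

PROOF OF THEOREM 3.1. The condition $\Phi(b)=I/k$ gives the first equation in (5). Tangent vectors to $\mathcal A_*$ lie in the closed space $\mathcal H$, so Lemma 4.2 gives the second. Hence $\mathcal Q_1$ is fully adaptive.

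In both models, $\theta$ is the unique center of symmetry. In $\mathcal Q_1$, for $B\ne0$, the function $t\mapsto\mathrm E\log(U'e^{tB}U)$ is strictly convex and has derivative $\mathrm E\mu_B(U)=0$ at zero. So $V$ is the unique minimizer of

$$W\mapsto\mathrm E\log\frac{(X-\theta)'W^{-1}(X-\theta)}{|X-\theta|^2} \tag{8}$$

over positive definite $W$ with $\det W=1$. That is, $V$ is the shape functional of Tyler (1987).

Now consider $\mathcal Q_2$. On even real functions, $\mathfrak F$ is an orthogonal involution, and

$$\mathfrak F\,\pi(0,M)=\pi(0,(M')^{-1})\,\mathfrak F. \tag{9}$$

Differentiating gives $\mathfrak F\xi_Cq=\mp\xi_Cq$ whenever $C$ is symmetric, $q\in\mathbb W$, and $\mathfrak Fq=\pm q$.

Let $E$ be either the fixed space of $\mathfrak F$ or the space of radial functions. In both cases, $E$ is closed and $\xi_Bq\perp E$ for $q\in E\cap\mathbb W$; in the radial case, this follows from $\int\mu_B=0$. Along some sequence $t\downarrow0$, a path in $\mathcal Q_2$ stays in one of these two spaces, which then contains both $q$ and $\dot q$. This proves the second equation in (2). The first holds by definition of $\mathcal Q_2$ and because $\mathcal Q_0\subset\mathcal Q_1$.

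For identifiability, let $q$ and $\tilde q=\pi(0,M)q$ both belong to $\mathcal Q_2$. We must show that $M'M$ is a multiple of $I$.

- If both are fixed by $\mathfrak F$, then (9) gives $\pi(0,M'M)q=q$, so $M'M=I$.
- If one, say $q$, is spherical and the other is fixed by $\mathfrak F$, then $\tilde q$ is invariant under $MOM^{-1}$ for every orthogonal $O$. By the previous case, $MOM^{-1}$ is orthogonal. Thus $M'M$ commutes with every $O$.
- If both are spherical, the result for $\mathcal Q_1$ applies. $\square$

**Lemma 4.3** *Let $\Omega$ be a bounded skew-symmetric bilinear form on a Hilbert space. Let $x$ be a $C^1$ map from an open subset of $\mathbb R^r$ to that space, with $\Omega(x,\partial_ix)=0$ everywhere for all $i$. Then, at each point, $\Omega$ vanishes on the span of $x,\partial_1x,\dots,\partial_rx$.*

PROOF OF LEMMA 4.3. Let $y(\phi):=x(t+\varepsilon e_i\cos\phi+\varepsilon e_j\sin\phi)$. Since $y$ is a closed curve,

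$$0=\int_0^{2\pi}\Omega(y,\dot y)\,d\phi=\int_0^{2\pi}\Omega(y-x(t),\dot y)\,d\phi=2\pi\varepsilon^2\,\Omega(\partial_ix(t),\partial_jx(t))+o(\varepsilon^2).\qquad\square$$

**Lemma 4.4** *Let $h(u):=\sum_iu_i^4-3/(k+2)$. For all sufficiently small $\varepsilon\ne0$, the function $b:=(1-\varepsilon^2\|h\|^2)^{1/2}+\varepsilon h$ is a nondegenerate point of $\mathcal A_*\cap\mathcal P_m$ for every $m\ge1$.*

PROOF OF LEMMA 4.4. The polynomial $H(x):=\sum_ix_i^4-3|x|^4/(k+2)$ is harmonic, so $h\in\mathcal Y_4$. Invariance under signed permutations gives $\Phi(b)=I/k$. Hence $b\in\mathcal A_*$ for small $\varepsilon$.

If the differential of $\Phi$ is not onto, then $(c+\mu_B)b$ is orthogonal to $\mathcal Y_0\oplus\mathcal Y_4$ for some nonzero $(c,B)\in\mathbb R\times\mathcal B$. Orthogonality to $\mathcal Y_0$ gives $c=0$. Orthogonality to $\mathcal Y_4$ then gives

$$(x'Bx)H(x)=H_6(x)+|x|^4P(x),$$

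with $H_6$ harmonic and $P$ quadratic. Taking Euclidean Laplacians shows that $|x|^2$ divides $F(x):=\sum_{i,j}B_{ij}x_i^3x_j$. So $F$ vanishes at all complex $x$ with $\sum x_i^2=0$.

The choice $x=e_i+\sqrt{-1}\,e_j$ gives $B_{ii}+B_{jj}=0$ for $i\ne j$. As $k\ge3$, the diagonal of $B$ vanishes. For distinct $i,j,l$, the real part of $F(e_i+e_j+\sqrt{-2}\,e_l)$ is then $2B_{ij}$. Thus $B=0$, a contradiction. $\square$

PROOF OF THEOREM 3.2. *Upper bounds.* Fix $B\ne0$. Take $(E,L)=(\mathcal G_m,\xi_B)$ in case (i) and $(E,L)=(\mathcal P_m,L_B)$ in case (ii). Write $E=E^+\oplus E^-$ according as the Hermite degree, or the harmonic degree, is $0$ or $2$ modulo $4$. Then $\dim E^+$ is $M_m$, respectively $N_m$. In case (i), $E^\pm$ are the eigenspaces of $\mathfrak F$ in $E$.

In both cases, the form $\Omega(x,y):=\langle Lx,y\rangle$ vanishes on $E^+$ and on $E^-$. Elements of $E^-$ have degree at most $4m-2$, so $L$ maps $E^-$ into $E^+$, and it does so injectively. Therefore $\Omega$ has rank $2\dim E^-$ on $E$. Any subspace on which it vanishes has dimension at most

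$$\dim E-\tfrac12\operatorname{rank}\Omega=\dim E^+ .$$

Let $x$ be a local parametrization of an $r$-dimensional manifold in the class. By (2) or (5), Lemma 4.3 applies. Since $\|x\|=1$, the vectors $x,\partial_1x,\dots,\partial_rx$ are linearly independent. Hence $r+1\le\dim E^+$.

*Lower bounds.* In case (ii), apply the implicit function theorem to the $K+1$ equations $\Phi=I/k$ on $E^+$, at the point given by Lemma 4.4. Positivity persists nearby.

In case (i), consider on $E^+$ the $K+1$ equations $\|q\|^2=1$ and $\langle\xi_Bq,\xi_Iq\rangle=0$, with $B$ in a basis of $\mathcal B$. Since $\xi_B$ and $\xi_I$ commute, the gradients at $\gamma$ are $2\gamma$ and $-2\xi_B\xi_I\gamma$. These belong to $E^+$. They are linearly independent, because $\xi_B\xi_I\gamma/\gamma$ has leading term $(z'Bz)|z|^2/4$.

Let $P$ be the radial Hermite polynomial with leading term $|z|^{4m}$, and let $q_\varepsilon$ be the normalization of $(1+\varepsilon P)\gamma$. This function is spherical, so it solves the equations. For small $\varepsilon>0$, the gradients remain independent at $q_\varepsilon$. Moreover, $1+\varepsilon P\ge c(1+|z|^{4m})$ for some $c>0$, so all nearby elements of $E^+$ are positive. The implicit function theorem gives a manifold of dimension $M_m-K-1$ in $\mathcal Q_2$. $\square$

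PROOF OF THEOREM 3.3. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $1$. For $h\in\mathcal T$, take a $C^1$ path $1+h_t$ in $\mathcal M$ with $h_0=0$ and $\dot h_0=h$. Since $L_B1=-k\mu_B/2$, the second equation in (5) gives

$$\tfrac k2\langle\mu_B,\dot h_t\rangle=\langle L_Bh_t,\dot h_t\rangle=t\langle L_Bh,h\rangle+o(t)=o(t).$$

Hence $\langle\mu_B,h_t\rangle=o(t^2)$. The first equation in (5) reads $2\langle\mu_B,h_t\rangle+\langle\mu_Bh_t,h_t\rangle=0$, so $\langle\mu_Bh,h\rangle=0$.

By polarization, $\int uu'h\tilde h=\langle h,\tilde h\rangle I/k$ for all $h,\tilde h\in\mathcal T$. Consequently,

$$(h_1,\dots,h_k)\mapsto\sqrt k\sum_iu_ih_i$$

is an isometry from $\mathcal T^k$ into the odd polynomials on $\mathbb S$ of degree at most $4m+1$. The latter space has dimension $\binom{4m+k}{k-1}$. $\square$

For the last theorem, let $\Pi_J$ be the orthogonal projection on the spherical polynomials of degree at most $J$. We use the following standard inequalities (see Dai and Xu 2013), where $P$ has degree at most $J$ and $c$ depends only on $k$ and $\beta$:

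$$\|\phi-\Pi_J\phi\|\le cJ^{-\beta}\|\phi\|_{C^\beta},\qquad \|P\|_{C^\beta}\le cJ^\beta\|P\|_\infty,\qquad \|P\|_\infty\le cJ^{d/2}\|P\|. \tag{10}$$

We also use Lemma 4.1 of Bickel (1982): from an i.i.d. sample with any absolutely continuous density $g$ of finite Fisher information, one can construct, without knowing $g$, an estimator $\hat\psi$ with $\int(\hat\psi+\dot g/g)^2g=o_P(1)$. The next proof combines sample splitting (Schick 1986) with a quadratic bias correction (Laurent 1996).

**Lemma 4.5** *Let $\beta\ge1$ and $\beta>d/4$. There are statistics $\hat\Delta_n$ and $\hat\Gamma_n$ with the following property. Let $b_n\in\mathcal A_*$ be bounded in $C^\beta$ and converge in $C^1$ to $b\in\mathcal A_*$. Let $q_n$ and $q$ correspond to $(f_1,b_n)$ and $(f_1,b)$, and let the $Z_i$ be i.i.d. with density $q_n^2$. Then, for every $\sigma>0$,*

$$\hat\Delta_n(\sigma Z)=\Delta^n_{q_n}(Z)+o_P(1),\qquad\hat\Gamma_n(\sigma Z)=\Gamma_q+o_P(1).$$

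PROOF OF LEMMA 4.5. Split the sample into halves. We use the first half to estimate the contribution of the second to $\Delta^n_{q_n}$; the other contribution is obtained by exchanging roles. Means and variances below are conditional on the first half. Fix $B$ in a basis of $\mathcal B$, and recall (7).

*The radial term.* Apply Bickel's estimator to the log-radii $T_i+\log\sigma$. The variable $\mu_B(U_i)$ is bounded, centered, and independent of $T_i$. Therefore

$$n^{-1/2}\sum_i\{\hat\psi(T_i+\log\sigma)-\psi(T_i)\}\mu_B(U_i)$$

has mean zero and variance $o_P(1)$.

*The angular score.* Write $p:=b_n^2$. A kernel estimator of sufficiently high order, in local charts, estimates $p$ with uniform error $O_P((\log n/n)^{\beta/(2\beta+d)})$. Replace it by a nearest function, in the supremum norm and up to $1/n$, among those that are at least $1/\log n$ and have $C^\beta$-norm at most $\log n$. Call the result $\hat p$. As $\beta>d/4$, the error $e:=p-\hat p$ satisfies

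$$\|e\|_\infty=O_P(n^{-1/6-\eta})\quad\text{for some }\eta>0. \tag{11}$$

Put $\hat b:=\hat p^{1/2}$, let $\check b$ be its projection on $\mathcal H\cap\mathcal P_{\lfloor\log n\rfloor}$, and set

$$\chi:=-2L_B\check b,\qquad v:=\chi/(4\hat b^3).$$

The $C^\beta$-norms of $e$, $\chi$, and $v$ are bounded by powers of $\log n$.

The projection of $\hat b-b_n$ has Sobolev $H^1$-norm $O(\log n)\|\hat b-b_n\|=o_P(1)$. The projection of $b_n$ differs from $b_n$ by $o(1)$ in $H^1$, because $b_n\to b\in\mathcal H$ in that norm. It follows that

$$\|\chi/\hat b-a_B\|=o_P(1),$$

where $a_B$ is computed at $b_n$. Since $a_B(U_i)$ is centered, replacing it with $(\chi/\hat b)(U_i)-\int\chi p/\hat b$ changes the central sequence by $o_P(1)$. It remains to estimate the centering constant to within $o_P(n^{-1/2})$.

*The centering constant.* Lemma 4.2 gives $\int\chi b_n=0$. Insert the expansion of $b_n=(\hat p+e)^{1/2}$ to second order in $e$. The cubic remainder is negligible by (11), and we obtain

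$$\int\chi p/\hat b=-\int\chi\hat b+\int ve^2+o_P(n^{-1/2}).$$

The first term on the right is observable. For the second, take $J:=\lfloor n^\rho\rfloor$ with $1/(4\beta)<\rho<1/d$. Average

$$\big\langle\Pi_J(\delta_{U_i}-\hat p),\ \Pi_J(v\delta_{U_j}-v\hat p)\big\rangle$$

over the pairs $i\ne j$ in the second half, where $\delta_u$ is the point mass at $u$.

This average has mean $\langle\Pi_Je,\Pi_J(ve)\rangle$. By (10), its bias for $\int ve^2$ is at most

$$c^2J^{-2\beta}\|e\|_{C^\beta}\|ve\|_{C^\beta}=o(n^{-1/2}).$$

Its first-order Hoeffding projections are $\Pi_J(ve)$ and $v\Pi_Je$, up to constants. The kernel of $\Pi_J$ has squared $L^2$-norm $O(J^d)$. So the variance is

$$O\big(\|v\|_\infty^2\{\|e\|^2/n+J^d/n^2\}\big)=o_P(1/n).$$

This completes the construction of $\hat\Delta_n$.

For $\hat\Gamma_n$, use the empirical second moments, on the second half, of the estimated scores $\hat\psi\mu_B+\chi/\hat b$. These scores are consistent in quadratic mean, and the squares of the true scores are uniformly integrable. $\square$

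PROOF OF THEOREM 3.4(i). First keep $(\theta,\sigma,V)$ fixed and let only $b_n$ vary. Statistics may be defined arbitrarily on events of vanishing probability.

Let $\tilde\theta$ be the coordinatewise median. It is root-$n$ consistent, since the marginal densities are symmetric and bounded below near their centers, uniformly in $n$. Let $\tilde V$ minimize the empirical version of (8), centered at $\tilde\theta$.

To see that $\tilde V$ is root-$n$ consistent, write $W=V^{1/2}e^{-B}V^{1/2}$. Up to a constant, the criterion is $n^{-1}\sum_i\log(\tilde U_i'e^B\tilde U_i)$, where $\tilde U_i$ is the direction of $V^{-1/2}(X_i-\tilde\theta)$. We have $|\tilde U_i-U_i|=O(|\tilde\theta-\theta|/R_i)$ and $\mathrm E[R^{-1}]<\infty$. Hence the gradient at $B=0$ is $O_P(n^{-1/2})$, and the Hessian has a positive definite limit. The third derivatives are bounded near zero, and the criterion is convex along rays. Its minimizer is therefore $O_P(n^{-1/2})$.

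Round $\tilde\theta$ and $\log\tilde V\in\mathcal B$ to grids of mesh $n^{-1/2}$, keeping the same notation. Compute the statistics of Lemma 4.5 from the residuals $\tilde V^{-1/2}(X_i-\tilde\theta)$, and put

$$\hat B:=n^{-1/2}\hat\Gamma_n^{-1}\hat\Delta_n,\qquad\hat V_n:=\tilde V^{1/2}e^{2\hat B}\tilde V^{1/2}.$$

With probability arbitrarily close to one, the rounded estimators take a bounded number of values. In proving an $o_P$ statement, we may thus treat them as deterministic sequences within $O(n^{-1/2})$ of the truth.

Write $\tilde V^{-1/2}V^{1/2}=e^{C_n/\sqrt n}$. The residuals are then $\sigma\tilde Z_i$, in the notation of Theorem 2.1. Lemma 4.5, contiguity, and Theorem 2.1(ii) give

$$\sqrt n\,\hat B=\Gamma_q^{-1}\Delta^n_{q_n}(Z)+B_n+o_P(1).$$

Since $V^{-1/2}\hat V_nV^{-1/2}=e^{-C_n/\sqrt n}e^{2\hat B}e^{-C_n'/\sqrt n}$, we obtain

$$\frac{\sqrt n}2\log(V^{-1/2}\hat V_nV^{-1/2})=\Gamma_q^{-1}\Delta^n_{q_n}(Z)+o_P(1).$$

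The right side converges in law to $\mathcal N(0,\Gamma_q^{-1})$.

Finally, let $(\theta_n,\sigma_n,V_n)$ vary as in the definition. By contiguity, the last expansion persists with the residuals $\sigma^{-1}V^{-1/2}(X_i-\theta)$ in place of the $Z_i$. By Theorem 2.1(ii), its right side is shifted by $\frac{\sqrt n}2\log(V^{-1/2}V_nV^{-1/2})+o_P(1)$. Recentering at $V_n$ removes this shift and yields (3). $\square$

PROOF OF THEOREM 3.4(ii). After an affine transformation of the data, we may take $(\theta,\sigma,V)=(0,1,I)$. Let $b\in\mathcal P_m$ be nondegenerate. We construct a mixture of laws in the model, all with shape $I$, that is asymptotically indistinguishable from an alternative under which every efficient estimator is biased.

*Step 1: a Gaussian field in $\mathcal H$.* We have $a_B=k\mu_B-\nabla\mu_B\cdot\nabla\log b$. Summing over an orthonormal basis of $\mathcal B$ gives $\sum\mu_B^2=1-1/k$, and hence $\sum\mu_Ba_B=k-1$. Fix a basis element $B$ with $\int\mu_Ba_B\ne0$; note that $|\mu_B|\le1$. Put $\kappa:=(k-2)/(2k-2)>0$, and choose $\varepsilon\in\{0,1\}$ so that

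$$w:=1+\varepsilon\kappa\mu_B\quad\text{satisfies}\quad\int wa_B\ne0. \tag{12}$$

Take $J:=\lfloor n^\rho\rfloor$ with $1/d<\rho<1/(4\beta)$. Let $\ell$ range over the multiples of four in $[J,2J]$, and put $D:=\sum_\ell\dim\mathcal Y_\ell$. Then $D$ is of order $J^d$, so $n/D\to0$. Let $G:=\sum_\ell G_\ell$, where the $G_\ell\in\mathcal Y_\ell$ are independent centered Gaussian vectors with

$$\operatorname{Var}\langle G_\ell,Y\rangle=D^{-1}\int(1+\varepsilon\mu_B)Y^2,\qquad Y\in\mathcal Y_\ell .$$

The covariance operator of $G$ has norm at most $2/D$.

We compute $w_n(u):=\mathrm E[G(u)^2]$. Let $Y_u$ be the reproducing kernel of $\mathcal Y_\ell$ at $u$. The probability density $y\mapsto Y_u^2(y)/\dim\mathcal Y_\ell$ is invariant under the orthogonal maps fixing $u$. Under it, $\mu_B$ therefore has mean $\mu_B(u)(kt_\ell-1)/(k-1)$, where $t_\ell$ is the mean of $(u'y)^2$. The number $t_\ell$ is the sum of the squares of the two coefficients in the three-term recurrence of the orthonormal Gegenbauer polynomials. Both coefficients tend to $1/2$, so $t_\ell\to1/2$. Thus $w_n\le2$ and $w_n\to w$ uniformly.

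The Gaussian Poincaré inequality gives

$$\operatorname{Var}\langle G^2,\phi\rangle\le16\|\phi\|^2/D,\qquad\operatorname{Var}\int G^4=O(1/D). \tag{13}$$

Since $\mathrm E\int G^4\le12$, the event

$$\mathcal E_n:=\Big\{\|G\|_\infty\le\log n,\ \ \int G^4\le13,\ \ |\Phi(G)-\mathrm E\Phi(G)|\le D^{-1/4}\Big\}$$

has probability tending to one. For its first condition, use (10) and a Gaussian tail bound on a net of $O(J^d)$ points.

*Step 2: perturbations within the model.* By nondegeneracy, there is a smooth map $\zeta$, from a neighborhood of zero in the symmetric matrices to $\mathcal H\cap\mathcal P_m$, with $\zeta(0)=b$ and $\Phi(\zeta(M))=I/k-M$. On $\mathcal E_n$, put

$$b_G:=\zeta(n^{-1/2}\Phi(G))+n^{-1/4}G .$$

When $J>4m+2$, the cross term in $\Phi(b_G)$ vanishes, so $\Phi(b_G)=I/k$. By (10), uniformly on $\mathcal E_n$,

$$\|b_G-b\|_{C^\beta}=O(n^{-1/4}J^\beta\log n)\to0.$$

In particular, $b_G\in\mathcal A_*$ for large $n$.

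Define also

$$\bar b:=\zeta(n^{-1/2}\mathrm E\Phi(G)),\qquad\bar p:=\bar b^2+n^{-1/2}w_n .$$

Taking traces in the equation for $\zeta$ shows that $\bar p$ is a probability density. It is bounded away from zero for large $n$, and

$$\sqrt n(\bar p-b^2)\to w+2bh\quad\text{uniformly, for some }h\in\mathcal H\cap\mathcal P_m. \tag{14}$$

Moreover, uniformly on $\mathcal E_n$ and on $\mathbb S$,

$$b_G^2-\bar p=2n^{-1/4}\bar bG+n^{-1/2}H_G,\qquad H_G=G^2-w_n+O(D^{-1/4}).$$

*Step 3: the mixture is close to a product.* Let $\mathrm P_n$ be the mixture of the $n$-sample laws with angular generator $b_G$, where $G$ is conditioned on $\mathcal E_n$. Let $\bar{\mathrm P}_n$ be the $n$-sample law with angular density $\bar p$. The radial law is the same throughout. With $\tilde G$ an independent copy of the conditioned field,

$$1+\chi^2(\mathrm P_n,\bar{\mathrm P}_n)=\mathrm E\Big(1+\int\frac{(b_G^2-\bar p)(b_{\tilde G}^2-\bar p)}{\bar p}\Big)^n\le\mathrm E\,e^{S_1+S_2+S_3+S_4},$$

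where

$$S_1:=4n^{1/2}\int\frac{\bar b^2G\tilde G}{\bar p},\qquad S_2:=2n^{1/4}\int\frac{\bar bGH_{\tilde G}}{\bar p},\qquad S_4:=\int\frac{H_GH_{\tilde G}}{\bar p},$$

and $S_3$ is $S_2$ with the two fields exchanged.

The norms $\|\tilde G\|$ and $\|H_{\tilde G}\|$ are bounded on $\mathcal E_n$. For fixed $\tilde G$ and unconditioned $G$, both $S_1$ and $S_2$ are thus centered Gaussian with variance $O(n/D)$. Hence, by symmetry for $j=3$,

$$\mathrm Ee^{4S_j}\le e^{O(n/D)}/\mathrm P(\mathcal E_n)\to1,\qquad j=1,2,3.$$

The variable $S_4$ is bounded, and tends to zero in probability by (13). So $\mathrm Ee^{4S_4}\to1$ as well. Hölder's inequality gives $\chi^2(\mathrm P_n,\bar{\mathrm P}_n)\to0$.

*Step 4: the contradiction.* Suppose that $\hat V_n$ is $\beta$-adaptive, and put $Y_n:=\frac{\sqrt n}2\log\hat V_n$. The convergence $Y_n\Rightarrow\mathcal N(0,\Gamma_q^{-1})$ holds along every sequence $b_{G_n}$ with $G_n\in\mathcal E_n$. It therefore holds under $\mathrm P_n$, and by Step 3 under $\bar{\mathrm P}_n$.

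On the other hand, (3) makes $\frac12\log\hat V_n$ regular and efficient in the parametric family $e^{\tilde B}Z$, $\tilde B\in\mathcal B$. In a model that is differentiable in quadratic mean with invertible information, such an estimator is asymptotically linear in the efficient influence function (van der Vaart 1998, Lemma 8.14). Thus $Y_n=\Gamma_q^{-1}\Delta^n_q+o_P(1)$ under $(f_1,b)$.

By (7), (14), and Le Cam's third lemma, the limit law of $\operatorname{tr}(B\,\Gamma_qY_n)$ under $\bar{\mathrm P}_n$ has mean

$$\int a_B(w+2bh)=\int wa_B-4\langle L_Bb,h\rangle=\int wa_B,$$

where we used $\mathrm E\psi(T)=0$ and Lemma 4.2. This mean is nonzero by (12), a contradiction. $\square$

## References

[1] Bickel, P.J. (1982). On adaptive estimation, *Ann. Statist.* **10**, 647–671.

[2] Bickel, P.J., C.A.J. Klaassen, Y. Ritov, and J.A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models* (Johns Hopkins University Press, Baltimore).

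[3] Bickel, P.J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A* **50**, 381–393.

[4] Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density, *Ann. Statist.* **23**, 11–29.

[5] Cox, D.R. and N. Reid (1987). Parameter orthogonality and approximate conditional inference, *J. Roy. Statist. Soc. B* **49**, 1–39.

[6] Dai, F. and Y. Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls* (Springer, New York).

[7] Fortunati, S., J.-P. Delmas, and E. Ollila (2025). Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency, arXiv:2506.23213.

[8] Gallant, A.R. and D.W. Nychka (1987). Semi-nonparametric maximum likelihood estimation, *Econometrica* **55**, 363–390.

[9] Grimsmo, A.L., J. Combes, and B.Q. Baragiola (2020). Quantum computing with rotation-symmetric bosonic codes, *Phys. Rev. X* **10**, 011058.

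[10] Hallin, M. and D. Paindaveine (2006a). Semiparametrically efficient rank-based inference for shape. I. Optimal rank-based tests for sphericity, *Ann. Statist.* **34**, 2707–2756.

[11] Hallin, M. and D. Paindaveine (2006b). Parametric and semiparametric inference for shape: the role of the scale functional, *Statist. Decisions* **24**, 327–350.

[12] Knill, E. and R. Laflamme (1997). Theory of quantum error-correcting codes, *Phys. Rev. A* **55**, 900–911.

[13] Laurent, B. (1996). Efficient estimation of integral functionals of a density, *Ann. Statist.* **24**, 659–681.

[14] Paindaveine, D. (2008). A canonical definition of shape, *Statist. Probab. Lett.* **78**, 2240–2247.

[15] Ritov, Y. and P.J. Bickel (1990). Achieving information bounds in non and semiparametric models, *Ann. Statist.* **18**, 925–938.

[16] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models, *Ann. Statist.* **14**, 1139–1151.

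[17] Stein, C. (1956). Efficient nonparametric testing and estimation, *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 187–195.

[18] Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter, *Ann. Statist.* **15**, 234–251.

[19] van der Vaart, A.W. (1998). *Asymptotic Statistics* (Cambridge University Press, Cambridge).
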